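# Oracle Estimation from Imperfect Counterfactual Augmentation: The Exact Breakdown Frontier and the Optimal Number of Draws

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of counterfactual data augmentation assumes a generator that preserves the features of interest and fully resamples the nuisance. We determine exactly how far both assumptions may fail. The features are entangled by an unknown measurable map. Each draw is arbitrary with probability $\epsilon$, and otherwise preserves the features of interest while retaining correlation up to $\Gamma$ with the original nuisance. The target is point identified throughout this model if and only if $\epsilon<(1-\Gamma)/(3-\Gamma)$. Inside this frontier, one draw per observation reproduces the oracle estimator exactly, with probability tending to one, in every analytic parametric model of finite VC dimension. Uniform guarantees need more draws, and we find their number to first order. For every class of dimension $V$, $(1+o(1))\log(n/V)/C$ draws give the parametric rate up to a logarithm, where $C$ is an explicit Kullback–Leibler divergence. Any smaller constant loses a power of $n$, already in a two-parameter linear model. With a fixed number of draws, the worst-case limiting minimax risk has the order of the reciprocal of an explicit Chebyshev polynomial.

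## 1 Introduction

Counterfactual data augmentation (CDA) protects a predictor from spurious correlation by supplying edited copies of each input, in which the nuisance changes and the features of interest do not (Kaushik et al., 2020). The edits come from annotators or generative models, and they fail in two ways. Part of the nuisance survives, and sometimes the features of interest are destroyed.

Zhou and Sun (2026) develop an inferential theory for CDA and examine both failures. They obtain oracle efficiency for valid augmentations. Their limit law survives corruption of the features of interest if its probability is $o(n^{-1/2})$. For surviving nuisance, they argue that validity is untestable under entanglement, and they replace the point estimate by a sensitivity interval. The error rates of a real generator do not shrink with $n$. This leaves open whether a generator of fixed quality can deliver oracle inference at all.

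This article shows that it can, up to an exact limit. We use the augmented inputs only to decide which predictors are invariant, and fit the outcomes on the original inputs. Corruption can change an invariant prediction on at most a fraction $\epsilon$ of the draws from any input. A predictor that uses the nuisance must change more often than this somewhere, provided the generator mixes well enough.

The article makes four contributions.

(i) **An exact breakdown frontier.** The features of interest are identified when $\epsilon<(1-\Gamma)/(3-\Gamma)$, without smoothness, independence or dimension assumptions. On and beyond the frontier, they can be exchanged with the nuisance without altering the data (Theorem 1).

(ii) **Oracle efficiency from one draw.** Inside the frontier, a screened estimator equals the oracle estimator with probability tending to one (Theorem 2).

(iii) **The optimal number of draws.** A uniform parametric rate needs logarithmically many draws. We prove upper and lower bounds with the same leading constant (Theorem 3).

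(iv) **The cost of a fixed number of draws.** We determine the irreducible minimax risk up to constants that do not depend on the number of draws (Theorem 4).

These results concern statistical possibility. We make no claim about computational efficiency.

## 2 Methodology

### 2.1 Framework and Notation

Let $W=(Z,Y)$, where $Z$ lies in a standard Borel space $\mathcal Z$ and $Y$ is real. The features of interest are $X_1=\phi(Z)$ for an unknown Borel map $\phi$. This covers $Z=M(X_1,X_2)$ for any injective Borel mixing $M$. A function $f$ is *invariant* if $f(Z)$ is almost surely equal to a function of $X_1$.

An *ideal counterfactual* $Z^*$ is drawn from the law of $Z$ given $X_1$, conditionally independently of $W$. The target is
$$f_0(Z)=\mathbb E(Y\mid X_1).$$
Under the law of $(Z^*,Y)$, the excess squared-error risk of $f$ is $\|f-f_0\|^2=\mathbb E\{f(Z)-f_0(Z)\}^2$. For a Borel set $A$, write $\pi_A=\mathbb P(Z\in A\mid X_1)$.

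We observe $n\ge2$ independent copies of $(W,\tilde Z_1,\dots,\tilde Z_m)$, with empirical measure $\mathbb P_n$. Fix $\Gamma,\epsilon\in[0,1)$.

**Assumption 1 (Imperfect augmentation).** Given $W$, the draws $\tilde Z_j$ are i.i.d. from
$$\mathcal A(W)=(1-\epsilon)\mathcal A_0(W)+\epsilon\,\mathcal A_1(W).$$
The kernel $\mathcal A_1$ is arbitrary. A *faithful* draw $Z'\sim\mathcal A_0(W)$ satisfies:

(i) $\phi(Z')=\phi(Z)$ almost surely, and the law of $Z'$ is absolutely continuous with respect to that of $Z$;

(ii) for every Borel set $A$, almost surely,
$$\mathbb P(Z\in A,\ Z'\notin A\mid X_1)\ge(1-\Gamma)\,\pi_A(1-\pi_A).$$

The analyst knows the bound $\epsilon$, but not the kernels, nor which draws are faithful.

The ideal counterfactual has $\Gamma=0$. Condition (ii) holds if $\mathcal A_0$ produces an ideal counterfactual with probability at least $1-\Gamma$. It also holds if, given $X_1$, the variables $Z$ and $Z'$ have the same law and maximal correlation at most $\Gamma$. For a jointly Gaussian old and new scalar nuisance, that is their absolute partial correlation (Gebelein, 1941).

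Zhou and Sun instead use $\Gamma$ to bound the correlation of the new nuisance with $Y$. A bound of that kind can be met by the identity map, which says nothing about $X_1$, so we measure dependence on the original input.

Throughout, put
$$g=(1-\epsilon)(1-\Gamma),\qquad c=g-\epsilon,\qquad \epsilon^\star(\Gamma)=\frac{1-\Gamma}{3-\Gamma}.$$
The conditions $\epsilon<\epsilon^\star(\Gamma)$, $\epsilon<g/2$ and $\epsilon<c$ are equivalent. We write $\mathrm{KL}(y\|x)$ for the divergence between Bernoulli laws with means $y$ and $x$, and $B_x(k)=\mathbb P\{\mathrm{Bin}(m,x)\ge k\}$. Suprema and minimizers are assumed measurable.

### 2.2 The Screened Estimator

Let $\mathcal F$ be a class of real functions on $\mathcal Z$.

**Assumption 2 (Finite dimension).** As $f,f'$ range over $\mathcal F$ and $t$ over $\mathbb R$, each of the following classes has VC dimension at most $V$, where $V\ge1$:
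$$\mathcal V_1:\ \{(z,y):f(z)>y\},\qquad \mathcal V_2:\ \{z:f(z)-f'(z)>t\},\qquad \mathcal V_3:\ \{(z,z'):|f(z)-f(z')|>t\}.$$

Linear models with $p$ parameters have $V=O(p)$. ReLU networks with $p$ weights and $L$ layers have $V=O(pL\log p)$ (Bartlett et al., 2019). Sigmoid networks have finite $V$ (Macintyre and Sontag, 1993). Note that $\mathcal Z\in\mathcal V_2$. The assumption places no restriction on $\phi$.

For a tolerance $\delta\in[0,1]$, count the draws that change the prediction:
$$S_f=\#\{j\le m:\ |f(\tilde Z_j)-f(Z)|>2\delta\}.$$
Put
$$r=\frac4n\log\{8n(m+1)(2nm+1)^{2V}\}\asymp\frac{V\log(nm)}n .$$
Retain $f\in\mathcal F$ if
$$\mathbb P_n(Z\in A,\ S_f\ge k)\le4\,\mathbb P_n(Z\in A)\,B_\epsilon(k)+3r\quad\text{for all }A\in\mathcal V_2,\ 0\le k\le m.\tag{1}$$
Thus a predictor is discarded if, in some subgroup, it changes more often than corruption can explain.

The *screened estimator* $\hat f$ minimizes $\mathbb P_n\{Y-f(Z)\}^2$, to within $1/n$, over the retained functions. If none is retained, it is any element of $\mathcal F$. It does not use $\Gamma$.

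### 2.3 Comparison with Related Estimators

Under exact preservation, $X_1$ is the common part of the input and its augmentation in the sense of Gács and Körner (1973). Von Kügelgen et al. (2021) identify it in that case under smooth invertible mixing. Gilligan-Lee et al. (2026) bound how an encoder can represent factors that only some draws preserve. Akbar et al. (2026) use approximate symmetries for partial identification.

Using pairs as constraints is the idea of consistency regularization (Heinze-Deml and Meinshausen, 2021; Yang et al., 2023), and screening a class with unlabeled data follows Balcan and Blum (2010). Bai et al. (2025) treat noisy pairs for linear predictors under additive sub-Gaussian noise. Tahmasebi et al. (2026) study how many transformations are needed when the symmetry is exact.

Condition (ii) is an expansion condition of the type used by Wei et al. (2021) and HaoChen et al. (2021), whose error bounds retain a term due to label-changing augmentations. The comparison of inner and outer conductance is also familiar in clustering (Oveis Gharan and Trevisan, 2014). To our knowledge, none of these works gives the identification threshold under arbitrary corruption, or the number of draws needed below it.

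We borrow several tools. The tail counts in (1) resemble higher criticism (Donoho and Jin, 2004). The lower bounds use Hellinger estimates for sparse mixtures (Cai and Wu, 2014) and Chebyshev moment matching (Wu and Yang, 2019). The pattern of a constant error threshold with logarithmic redundancy goes back to von Neumann (1956).

## 3 Identification and the Breakdown Frontier

For a Borel function $f$, define
$$\rho_f(Z)=\mathbb P\{f(\tilde Z_1)\ne f(Z)\mid Z\},\qquad d(f)=\mathbb P\{f(Z^*)\ne f(Z)\}.$$
The change rate $\rho_f$ is determined by the observed law. The quantity $d(f)$ vanishes exactly when $f$ is invariant.

**Lemma 1 (Separation of change rates).** Let Assumption 1 hold with $\epsilon<\epsilon^\star(\Gamma)$. If $f$ is invariant, then $\rho_f\le\epsilon$ almost surely. For every $f$,
$$\mathbb E(\rho_f-\epsilon)_+\ge\tfrac14(c-\epsilon)\,d(f).$$

*Proof.* By (i), a faithful draw does not change an invariant function. This gives the first claim.

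For the second, let $\mu(X_1)$ be a conditional median of $f(Z)$, and put $A_\pm=\{z:\pm[f(z)-\mu(\phi(z))]>0\}$. Then $\pi_{A_\pm}\le1/2$. A faithful draw that leaves $A_\pm$ changes $f$, because it does not change $\mu\circ\phi$. Hence (ii) gives
$$\mathbb E(\rho_f1_{A_\pm})\ge\tfrac g2\,\mathbb P(Z\in A_\pm).$$
The two sets are disjoint, so $\mathbb E(\rho_f-\epsilon)_+\ge(g/2-\epsilon)\,\mathbb P\{f(Z)\ne\mu(X_1)\}$. Finally, $d(f)\le2\,\mathbb P\{f(Z)\ne\mu(X_1)\}$ and $g/2-\epsilon=(c-\epsilon)/2$. ∎

**Theorem 1 (Exact breakdown frontier).** Consider all models that satisfy Assumption 1.

(a) If $\epsilon<\epsilon^\star(\Gamma)$, then $f$ is invariant if and only if $\rho_f\le\epsilon$ almost surely. The law of $(Z,\tilde Z_1,Y)$ therefore determines $\sigma(X_1)$ up to null sets, the law of $(Z^*,Y)$, and $f_0$.

(b) If $\epsilon\ge\epsilon^\star(\Gamma)$, there are two models with the same law of $W$ and the same kernel $\mathcal A$ whose targets are at distance one. Every estimator has risk at least $1/4$ in one of them, for all $n$ and $m$.

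*Proof.* Part (a) follows from Lemma 1. The law of $(Z^*,Y)$ is recovered from $\mathbb P(Z^*\in A,Y\in E)=\mathbb E\{\pi_A1_E(Y)\}$.

For (b), let $Z=(Z^{(1)},Z^{(2)})$ be uniform on $\{-1,1\}^2$, and let $Y=Z^{(1)}$. In the first model, $X_1=Z^{(1)}$. A faithful draw flips $Z^{(2)}$ with probability $(1-\Gamma)/2$, so (ii) holds with equality. A corrupted draw flips $Z^{(1)}$ with probability $g/(2\epsilon)\le1$.

Overall, $\mathcal A$ flips only the first coordinate with probability $g/2$, flips only the second with probability $g/2$, and otherwise does nothing. By symmetry, the same kernel arises in a model with $X_1=Z^{(2)}$. The two targets are $Z^{(1)}$ and $0$. ∎

Even perfect resampling of the nuisance therefore has breakdown value $1/3$.

*Remark (Testability).* When $\epsilon=0$, any $\Gamma<1$ identifies $\sigma(X_1)$. Validity, meaning $\tilde Z\perp Y\mid X_1$, is then a property of the observed law. The ambiguity described in Proposition 4 of Zhou and Sun (2026) cannot arise between two representations that both preserve $X_1$ and satisfy (ii).

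*Remark (Sensitivity to $\epsilon$).* Suppose two models inside the frontier give the same observed law, with corruption bounds $\epsilon_1\le\epsilon_2$. By (a), every invariant function of the first is invariant in the second. The admissible choices of $\sigma(X_1)$ thus form a nested family.

## 4 Oracle Efficiency from One Draw

Let $\mathcal F=\{f_\theta:\theta\in\Theta\}$. An oracle who knows $X_1$ minimizes $\mathbb P_n\ell(Y,f_\theta(Z))$ over
$$\Theta_{\rm or}=\{\theta\in\Theta:f_\theta\text{ is invariant}\},$$
which we take to be nonempty.

Choose increasing finite algebras $\mathcal B_n$ that together generate the Borel sets of $\mathcal Z$, where $\mathcal B_n$ has at most $n^{1/4}$ atoms. With $m=1$, define
$$\hat\Theta=\Big\{\theta:\ \max_{A\in\mathcal B_n}\mathbb P_n\big[1_A(Z)\big(1\{f_\theta(\tilde Z_1)\ne f_\theta(Z)\}-\epsilon\big)\big]\le n^{-1/4}\Big\}.\tag{2}$$

**Theorem 2 (Exact recovery of the oracle).** Let Assumptions 1 and 2 hold with $\epsilon<\epsilon^\star(\Gamma)$. Suppose that $\Theta$ is a compact subset of an open set $U\subset\mathbb R^p$, and that $\theta\mapsto f_\theta(z)$ is real analytic on $U$ for every $z$. Then, for all sufficiently large $n$,
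$$\mathbb P(\hat\Theta=\Theta_{\rm or})\ge1-1/n .$$
On this event, for every loss $\ell$, the empirical risk minimizers over $\hat\Theta$ are exactly those of the oracle.

*Proof.* See Supplementary Section S2. ∎

Limit laws, variance estimates and confidence intervals carry over from the oracle unchanged. Correct specification, boundedness and a nonsingular Hessian are not needed for the theorem. It covers generalized linear models and sigmoid networks of any fixed size. If $Z=MX$, $f_\theta(z)=\theta^\top z$ and $\mathbb E\operatorname{Var}(X_2\mid X_1)$ is nonsingular, the oracle is the regression of $Y$ on $X_1$.

Training directly on the augmented pairs behaves differently. If $\mathcal A_0$ is ideal and $\mathcal A_1$ returns an independent copy of $Z$, the augmented regression function is $(1-\epsilon)f_0+\epsilon\,\mathbb EY$. Its bias does not vanish.

## 5 The Number of Augmentation Draws

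The sample size at which Theorem 2 takes effect depends on the unknown distribution. We now seek bounds that are uniform over all entanglements and generators.

In this section $|Y|\le1$, the functions in $\mathcal F$ take values in $[-1,1]$, and $0<\epsilon<\epsilon^\star(\Gamma)$. Let
$$\mathcal R_{n,m}(\mathcal F)=\inf_{\hat f}\ \sup\ \mathbb E\|\hat f-f_0\|^2 .$$
The infimum is over all estimators. The supremum is over all models that satisfy Assumption 1 and have $f_0\in\mathcal F$.

The lower bounds use a linear model with $2J$ parameters. On $\mathcal Z=\{1,\dots,J\}\times(\{\star\}\cup[0,1))$, let $\mathcal F_J$ consist of the functions that are constant on each cell $\{(j,\star)\}$ and $\{j\}\times[0,1)$. It satisfies Assumption 2 with $V\asymp J$.

### 5.1 A Sharp Logarithmic Threshold

Define
$$C=\mathrm{KL}(c\,\|\,\epsilon)=\mathrm{KL}\big((1-\epsilon)(1-\Gamma)-\epsilon\ \big\|\ \epsilon\big).$$
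This constant is positive inside the frontier and vanishes on it.

**Theorem 3 (Optimal number of draws).** Fix $\eta\in(0,1)$. There are $K,\kappa>0$, depending only on $(\Gamma,\epsilon,\eta)$, with the following properties.

(a) Let Assumptions 1 and 2 hold, and suppose that some $f_*\in\mathcal F$ satisfies $|f_*-f_0|\le\delta$ almost surely. If $m\ge(1+\eta)\log(n/V)/C$, the screened estimator satisfies
$$\mathbb E\|\hat f-f_0\|^2\le K\Big\{\frac{V\log(nm)}n+\delta\Big\}.$$

(b) If $1\le m\le(1-\eta)\log(n/J)/C$, then
$$\mathcal R_{n,m}(\mathcal F_J)\ge\frac{\epsilon^2}{192\,c^2}\Big(\frac Jn\Big)^{1-\kappa}.$$

In particular, for fixed $J$, the smallest $m$ with $\mathcal R_{n,m}(\mathcal F_J)\le(\log n)^2/n$ is $(1+o(1))\log n/C$.

*Sketch of proof.* Suppose a level set of $f-f_*$ has conditional probability $\pi$ given $X_1$. Draws leave it at average rate at least $g(1-\pi)$ and enter it at average rate at least $g\pi$. These rates sum to $g$. The hardest case makes one of them equal to $\epsilon$, where it looks like corruption, and the other equal to $c$. A rare input with change rate $c$ must then be found among inputs with rate $\epsilon$. Lemma 3 below shows that no other division of $g$ is harder. Complete proofs are in Supplementary Sections S3 and S5.

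Surplus draws can be discarded. For a correctly specified class, (a) therefore gives risk $O(V\log n/n)$, the usual bound for least squares over such a class with ideal data.

### 5.2 A Fixed Number of Draws

Let $T_m$ be the Chebyshev polynomial of degree $m$, and put $\tau_m=T_m(2c/\epsilon-1)$.

**Theorem 4 (Irreducible risk).** Fix $m\ge1$.

(a) Every class that satisfies Assumption 2 has $\limsup_{n\to\infty}\mathcal R_{n,m}(\mathcal F)\le128/\tau_m$.

(b) For all $n$ and $J$, $\ \mathcal R_{n,m}(\mathcal F_J)\ge\epsilon^2/(16c^2\tau_m)$.

*Proof.* See Supplementary Sections S4 and S5. ∎

Thus no estimator is uniformly consistent over $\mathcal F_J$ with a bounded number of draws, although one draw identifies the target.

**Implications for practice.** As $m$ grows, $\tau_m\sim\varrho^m/2$, where $\varrho=x+\sqrt{x^2-1}$ and $x=2c/\epsilon-1$. The table evaluates the formulas for four generators.

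| $\Gamma$ | $\epsilon$ | Frontier $\epsilon^\star(\Gamma)$ | Draws per unit of $\log n$, $1/C$ | Risk reduction per draw, $\varrho$ |
|---|---|---|---|---|
| 0 | 0.1 | 0.333 | 0.73 | 30.0 |
| 0.3 | 0.1 | 0.259 | 1.73 | 19.1 |
| 0.3 | 0.2 | 0.259 | 14.5 | 5.0 |
| 0 | 0.3 | 0.333 | 44.3 | 3.0 |

## 6 Discussion and Conclusion

A generator of fixed, imperfect quality supports oracle estimation whenever $\epsilon<(1-\Gamma)/(3-\Gamma)$, and no larger region has this property. One draw suffices at each fixed distribution. Uniformly, the parametric rate needs $\log n/C$ draws to first order.

**Scope of the corruption model.** The bound $\epsilon$ holds at every input, and draws are independent given the input. An average bound would not suffice for identification, because the example of Theorem 1(b) could be placed on a stratum of small probability. That example also shows that the data cannot certify that a generator lies inside the frontier.

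**Further limitations.** The screens involve nonconvex searches, and we do not provide polynomial-time versions. We do not claim that the logarithmic factor or the dependence on $\delta$ in Theorem 3(a) is optimal. The exact risk exponent below the threshold also remains open.

## Supplementary Material: Complete Proofs

The constant $K$ may change from line to line.

### S1 Preliminaries

We use three published results.

**Relative deviations** (Vapnik and Chervonenkis; see Boucheron et al., 2005, Theorem 5.1). Suppose a class of events has at most $N$ traces on any $2n$ points, and put $r_0=4\log(8nN)/n$. With probability at least $1-1/n$, every event $E$ in the class satisfies
$$|\mathbb P_nE-\mathbb PE|\le\sqrt{r_0\max(\mathbb P_nE,\mathbb PE)}.\tag{3}$$
In particular, $\mathbb P_nE\le2\mathbb PE+r_0$ and $\mathbb PE\le2\mathbb P_nE+r_0$.

**Covering numbers** (Haussler, 1995). Consider a $[-1,1]$-valued class whose subgraphs have VC dimension at most $V$. For $0<t\le1$ and any probability measure $Q$, it has an $L^1(Q)$ net of radius $t$ and size at most $e(V+1)(4e/t)^V$.

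**Binomial tails** (Zubkov and Serov, 2013). For an integer $k$ with $0<mx\le k<m$, one has $B_x(k)\ge1-\Phi(\{2m\,\mathrm{KL}(k/m\|x)\}^{1/2})$, where $\Phi$ is the standard normal distribution function. Together with the Chernoff bound, this gives a universal $\kappa_0>0$ such that
$$\kappa_0\,e^{-\frac65m\,\mathrm{KL}(k/m\|x)}\le B_x(k)\le e^{-m\,\mathrm{KL}(k/m\|x)}.\tag{4}$$

For the rest of S1 we work in the setting of Section 5, with $f_*$ as in Theorem 3(a). Define
$$\nu(A)=\mathbb E\,\pi_A(1-\pi_A),\qquad \mathcal I(v)=\int_0^2\nu(\{v>t\})\,dt .$$

**Lemma 2 (Basic inequality).** Let $\hat f$ minimize the empirical squared error, to within $1/n$, over a random subset of $\mathcal F$. On the event that this subset contains $f_*$, the function $u=\hat f-f_*$ satisfies
$$\tfrac34\|u\|^2\le4\{\mathcal I(u)+\mathcal I(-u)\}+4\delta+\Xi,$$
where $\Xi\ge0$ and $\mathbb E\,\Xi\le KV\log n/n$ for a universal $K$.

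*Proof.* Put $h_f=(Y-f)^2-(Y-f_*)^2$ and
$$\Xi=\frac1n+\sup_{f\in\mathcal F}\Big\{(\mathbb P-\mathbb P_n)h_f-\tfrac14\|f-f_*\|^2\Big\}.$$
We have $\mathbb P_nh_{\hat f}\le1/n$ and $\mathbb Ph_{\hat f}=\|u\|^2-2\mathbb P\{(Y-f_*)u\}$. Since $|u|\le2$,
$$\tfrac34\|u\|^2\le2\mathbb P\{(Y-f_0)u\}+4\delta+\Xi .$$
For any set $A$,
$$|\mathbb E(Y-f_0)1_A|=|\mathbb E\,Y(1_A-\pi_A)|\le2\nu(A).$$
Writing $u=\int_0^2(1\{u>t\}-1\{-u>t\})\,dt$ gives the stated inequality.

It remains to bound $\mathbb E\,\Xi$. For $h=h_f$ we have $|h|\le4$ and $h^2\le16(f-f_*)^2$. With $\lambda=1/64$, the expression in the supremum is at most
$$(\mathbb P-\mathbb P_n)h-\lambda\mathbb Ph^2=(\mathbb P-\mathbb P_n)\big(h-\tfrac\lambda2h^2\big)-\tfrac\lambda2(\mathbb P+\mathbb P_n)h^2 .$$
Symmetrization with independent signs $\sigma_i$ bounds the expected supremum by
$$\frac2n\,\mathbb E\sup_f\sum_{i=1}^n\Big\{\sigma_i\big(h_i-\tfrac\lambda2h_i^2\big)-\tfrac\lambda2h_i^2\Big\},$$
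where $h_i$ is $h_f$ at observation $i$.

Condition on the data and replace $\mathcal F$ by an $L^1(\mathbb P_n)$ net of radius $1/n$. This changes the bound by $O(1/n)$, and the net has log-size $O(V\log n)$. Since $|h_i-\lambda h_i^2/2|\le2|h_i|$, each sum $\Sigma$ satisfies $\mathbb E_\sigma e^{\lambda\Sigma/4}\le1$. The expected maximum of the sums is therefore $O(V\log n)$. ∎

Given $W$, the count $S_f$ is binomial. Denote its success probability by $p_f=p_f(W)$. A faithful draw changes $f_*$ by at most $2\delta$, so $p_{f_*}\le\epsilon$.

Fix $f\in\mathcal F$, and let $v$ be either $f-f_*$ or $f_*-f$. For $t>0$, put $A=\{v>t\}\in\mathcal V_2$. Let $\omega_t=\mathbb P\{|v(Z)-t|\le4\delta\mid X_1\}$ if $\delta>0$, and $\omega_t=0$ if $\delta=0$.

A faithful draw that is not counted in $S_f$ changes $v$ by at most $4\delta$. The conditional probability that a faithful draw crosses between $A$ and $A^c$ without being counted is thus at most $\omega_t$. Applying (ii) to $A$ and to $A^c$ gives
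$$\min\big\{\mathbb E(p_f1_A\mid X_1),\ \mathbb E(p_f1_{A^c}\mid X_1)\big\}\ge g\,\pi_A(1-\pi_A)-\omega_t .\tag{5}$$
By Fubini's theorem, $\int_0^2\mathbb E\,\omega_t\,dt\le8\delta$.

### S2 Proof of Theorem 2

**Step 1: $d(f_\theta)$ is bounded away from zero outside $\Theta_{\rm or}$.** Let $(Z_i,Z_i^*)$ be independent copies of $(Z,Z^*)$, and put
$$\Theta_k=\{\theta\in\Theta:\ f_\theta(Z_i)=f_\theta(Z_i^*)\text{ for }i\le k\}.$$
The ring of germs of real analytic functions on a closed cube is Noetherian (Frisch, 1967). Finitely many closed cubes in $U$ cover $\Theta$. Hence, for every realization, the decreasing sequence $\Theta_k$ is eventually constant.

Suppose there were $\theta_j\in\Theta$ with $0<d(f_{\theta_j})\le2^{-j}$. By the Borel–Cantelli lemma, almost surely every $\Theta_k$ contains all but finitely many $\theta_j$. Since $d(f_{\theta_j})>0$, almost surely no $\theta_j$ belongs to every $\Theta_k$. This contradicts eventual constancy. So there is $d_0>0$ with $d(f_\theta)\ge d_0$ for all $\theta\in\Theta\setminus\Theta_{\rm or}$.

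**Step 2: the population screen separates.** Write $\rho_\theta=\rho_{f_\theta}$. The population version of the maximum in (2) is
$$D_n(\theta)=\mathbb E\{\mathbb E(\rho_\theta\mid\mathcal B_n)-\epsilon\}_+ .$$
It vanishes on $\Theta_{\rm or}$.

The indicators $1\{f_\theta(\tilde Z_1)\ne f_\theta(Z)\}$ form a VC class, so they are totally bounded in $L^1$. The same is true of their conditional expectations $\rho_\theta$. The martingale convergence $\mathbb E(\rho_\theta\mid\mathcal B_n)\to\rho_\theta$ in $L^1$ is therefore uniform in $\theta$. By Lemma 1 and Step 1, for large $n$,
$$D_n(\theta)\ge(c-\epsilon)d_0/8\quad\text{for all }\theta\in\Theta\setminus\Theta_{\rm or}.$$

**Step 3: sampling error.** The events $\{Z\in A\}$ and $\{Z\in A,\ f_\theta(\tilde Z_1)\ne f_\theta(Z)\}$, with $A\in\mathcal B_n$, have at most $2^{n^{1/4}+1}(2n+1)^V$ traces on $2n$ points. By (3), with probability at least $1-1/n$, the maximum in (2) is within $O(n^{-3/8})$ of $D_n(\theta)$ for all $\theta$. For large $n$, the threshold $n^{-1/4}$ then retains exactly $\Theta_{\rm or}$. ∎

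### S3 Proof of Theorem 3(a)

**Lemma 3 (A divergence inequality).** If $\epsilon\le y\le z\le1-\epsilon$ and $a=(y-\epsilon)/2$, then
$$\mathrm{KL}(z\,\|\,z-a)\le\tfrac13\,\mathrm{KL}(y\,\|\,\epsilon).$$

*Proof.* We use $\mathrm{KL}(y\|x)=\int_x^y(y-t)/\{t(1-t)\}\,dt$. The function $w(t)=1/\{(\epsilon+t)(1-\epsilon-t)\}$ is nonincreasing on $[0,a]$, because $\epsilon+a\le1/2$. For $t\in[0,a]$ we have $\epsilon+t\le z-t\le1-\epsilon-t$. Hence
$$\mathrm{KL}(z\|z-a)=\int_0^a\frac{t\,dt}{(z-t)(1-z+t)}\le\int_0^at\,w(t)\,dt\le\frac a2\int_0^aw(t)\,dt .$$
On the other hand,
$$\mathrm{KL}(y\|\epsilon)\ge\int_0^a(2a-t)\,w(t)\,dt\ge\frac{3a}2\int_0^aw(t)\,dt .\qquad∎$$

Choose $c_\eta\in(\epsilon,c)$ with $\mathrm{KL}(c_\eta\|\epsilon)=C/(1+\eta)$, and put $\zeta=(c-c_\eta)/4$. If $m<1/\zeta$, the hypothesis on $m$ gives $V/n\ge e^{-C/\zeta}$. The claim is then trivial, since the loss is at most 4. Assume from now on that $m\ge1/\zeta$.

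**Step 1: what the screen guarantees.** By Sauer's lemma, the events $\{Z\in A,\ S_f\ge k\}$ have at most $(m+1)(2nm+1)^{2V}$ traces on $2n$ observations. Work on the event where (3) holds for this class, with $r_0=r$.

Since $p_{f_*}\le\epsilon$,
$$\mathbb P_n(Z\in A,S_{f_*}\ge k)\le2\mathbb P(Z\in A)B_\epsilon(k)+r\le4\mathbb P_n(Z\in A)B_\epsilon(k)+3r .$$
So $f_*$ is retained. In the same way, every retained $f$ satisfies
$$\mathbb P(Z\in A,\ S_f\ge k)\le16\{\mathbb P(Z\in A)B_\epsilon(k)+r\}\quad\text{for all }A\in\mathcal V_2\text{ and }k.\tag{6}$$

Fix a retained $f$. Take $v$, $t$ and $A=\{v>t\}$ as in (5), and write $p=p_f$, $\pi=\pi_A$ and $s=\mathbb P(Z\in A)$.

**Step 2: one side of $A$ has a high change rate.** We claim that, if $x,x'\ge0$ and $x+x'\le g-3\zeta$, then
$$\zeta\,\nu(A)\le\mathbb P(Z\in A,\ p\ge x)+\mathbb P(p\ge x')+\mathbb E\,\omega_t .\tag{7}$$

We prove this conditionally on $X_1$. There is nothing to show if $\omega_t\ge\zeta\pi(1-\pi)$. Otherwise, both conditional expectations in (5) are at least $(g-\zeta)\pi(1-\pi)$. At least one of the inequalities
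$$(g-\zeta)(1-\pi)\ge x+\zeta,\qquad (g-\zeta)\pi\ge x'+\zeta$$
holds. In the first case, $p\le x+1\{p\ge x\}$ gives $\mathbb P(Z\in A,p\ge x\mid X_1)\ge\zeta\pi$. In the second, the same argument gives $\mathbb P(Z\notin A,p\ge x'\mid X_1)\ge\zeta(1-\pi)$. This proves (7).

**Step 3: the choice of thresholds.** We claim that
$$\nu(A)\le K\,r^{3/5}s^{2/5}+\mathbb E\,\omega_t/\zeta .\tag{8}$$
If $s\le r$, this follows from $\nu(A)\le s$. Otherwise, let $k$ and $l$ be the smallest integers, not less than $m\epsilon$, such that
$$m\,\mathrm{KL}(k/m\|\epsilon)\ge\log(s/r),\qquad m\,\mathrm{KL}(l/m\|\epsilon)\ge\log(1/r).$$
Because $m\,\mathrm{KL}(c_\eta\|\epsilon)\ge\log(n/V)\ge\log(1/r)$, these integers exist and
$$\epsilon<k/m\le l/m\le c_\eta+\zeta=c-3\zeta<1-\epsilon .$$
The derivative of $\mathrm{KL}(\cdot\|\epsilon)$ on $[\epsilon,1-\epsilon]$ is at most $2\log(1/\epsilon)$. Minimality of $k$ therefore gives
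$$m\,\mathrm{KL}(k/m\|\epsilon)\le\log(s/r)+2\log(1/\epsilon).$$

Set $a=(k/m-\epsilon)/2$, $x=k/m-a$ and $x'=l/m-a$. Then $x+x'=\epsilon+l/m\le g-3\zeta$, so (7) applies.

Use Lemma 3 with $y=k/m$, first for $z=k/m$ and then for $z=l/m$. With the lower bound in (4), this gives
$$\min\{B_x(k),B_{x'}(l)\}\ge K^{-1}(r/s)^{2/5}.$$
The upper bound in (4) gives $B_\epsilon(k)\le r/s$ and $B_\epsilon(l)\le r$. Now apply (6) to $(A,k)$ and to $(\mathcal Z,l)$. Binomial tails increase with the success probability, so
$$\mathbb P(Z\in A,\ p\ge x)\,B_x(k)\le32r,\qquad\mathbb P(p\ge x')\,B_{x'}(l)\le32r .$$
Substitution in (7) proves (8).

**Step 4: integration.** Markov's inequality gives $s\le\|v\|^2/t^2$. Since $t^{-4/5}$ is integrable on $(0,2)$, (8) yields
$$\mathcal I(v)\le K\big(r^{3/5}\|v\|^{4/5}+\delta\big).$$
Apply this to $v=\pm u$, where $u=\hat f-f_*$. Lemma 2 and Young's inequality give $\|u\|^2\le K(r+\delta+\Xi)$.

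Finally, $\|\hat f-f_0\|^2\le2\|u\|^2+2\delta^2$, and the event excluded in Step 1 contributes at most $4/n$ to the risk. ∎

### S4 Proof of Theorem 4(a)

Here $\delta=0$ and $f_*=f_0$. All $o(1)$ terms are deterministic and uniform over models, functions and sets.

**The screen.** Put $q(x)=T_m(2x/\epsilon-1)$. Then $|q|\le1$ on $[0,\epsilon]$, $q(\epsilon)=1$ and $q(c)=\tau_m$. Expanding $q$ in the Bernstein basis gives a function $\hat q$ on $\{0,\dots,m\}$ with $\mathbb E\,\hat q(\mathrm{Bin}(m,x))=q(x)$. Replace (1) by
$$\mathbb P_n\big[1_A(Z)\{\hat q(S_f)-1\}\big]\le n^{-1/4}\quad\text{for all }A\in\mathcal V_2 .$$

The function $\hat q(S_f)-1$ is a fixed linear combination of the indicators $1\{S_f\ge k\}$. By (3), with probability at least $1-1/n$, all these empirical means are within $O(\sqrt r)=o(n^{-1/4})$ of their expectations. On this event, for large $n$, $f_0$ is retained. Moreover, every retained $f$ has $\mathbb E\{1_Aq(p_f)\}\le\mathbb P(Z\in A)+o(1)$.

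The function $\bar q(x)=q(\max(x,\epsilon))$ is convex and nondecreasing, with $1\le\bar q\le q+2$ on $[0,1]$. Thus every retained $f$ satisfies
$$\mathbb E\{1_A\bar q(p_f)\}\le3\,\mathbb P(Z\in A)+o(1)\quad\text{for all }A\in\mathcal V_2.\tag{9}$$

**A product inequality.** We have
$$\bar q(x)\,\bar q(g-x)\ge\tau_m\qquad(0\le x\le g).\tag{10}$$
Indeed, the roots of $q$ are real and less than $\epsilon$. So $\log q(x)+\log q(g-x)$ is concave on $[\epsilon,c]$, and it equals $\log\tau_m$ at both endpoints. Outside that interval, one of the two arguments exceeds $c$.

**The risk.** Fix a retained $f$ and $v=\pm(f-f_0)$. Put $\pi_t=\pi_{\{v>t\}}$, $\psi_t=\pi_t(1-\pi_t)$ and
$$\alpha_t=\mathbb E[1\{v>t\}\bar q(p_f)\mid X_1],\qquad\beta=\mathbb E[\bar q(p_f)\mid X_1].$$
Jensen's inequality and (5) give $\alpha_t\ge\pi_t\,\bar q(g(1-\pi_t))$ and $\beta\ge(1-\pi_t)\,\bar q(g\pi_t)$. By (10), $\psi_t\le\alpha_t\beta/\tau_m$. Since also $\psi_t\le1/4$,
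$$\Big(\int_0^2\psi_t\,dt\Big)^2=2\int_0^2\psi_t\int_0^t\psi_{t'}\,dt'\,dt\le\frac12\int_0^2t\psi_t\,dt\le\frac{\beta}{2\tau_m}\int_0^2t\alpha_t\,dt .$$
By (9), $\mathbb E\beta\le3+o(1)$ and $\int_0^2t\,\mathbb E\alpha_t\,dt\le\frac32\|v_+\|^2+o(1)$. The Cauchy–Schwarz inequality now gives
$$\mathcal I(v)\le\frac{3\|v_+\|}{2\sqrt{\tau_m}}+o(1).$$
By Lemma 2,
$$\tfrac34\|u\|^2\le\frac{6\sqrt2\,\|u\|}{\sqrt{\tau_m}}+\Xi+o(1)\le\tfrac38\|u\|^2+\frac{48}{\tau_m}+\Xi+o(1).$$
Rearrange and take expectations. The excluded event contributes at most $4/n$. ∎

### S5 Proofs of Theorems 3(b) and 4(b)

Each of the $J$ blocks has probability $1/J$. The block index is part of $X_1$, and draws stay in their block. We describe two designs for one block, with probabilities conditional on that block.

**Common structure.** The point $\star$ has probability $s\le1/2$. The remaining mass is uniform on $[0,1)$, which we call the *bulk*. Put $b=s\epsilon/c<s$. Outcomes take values $\pm1$, and $\mathbb E(Y\mid\star)=\epsilon/c$.

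The bulk is divided into finitely many intervals, each with a *type* $(y,x)$. Their masses form a measure $G$ on $\{\pm1\}\times[0,1]$ with total mass $1-s$. A point of type $(y,x)$ has outcome $y$. In both designs:

- a draw from $\star$ lands in the bulk with probability $\epsilon$, and otherwise stays at $\star$;
- a draw from type $(y,x)$ lands at $\star$ with probability $x$, and otherwise at a fresh bulk point.

**Design I.** All types have $x\le\epsilon$. The level sets of $X_1$ are $\{\star\}$ and the bulk, and $\mathcal A_0$ is ideal. The kernel $\mathcal A_1$ sends $\star$ to a uniform bulk point. It sends type $(y,x)$ to $\star$ with probability $x/\epsilon$, and otherwise to a uniform bulk point. The target equals $\epsilon/c$ at $\star$ and is constant on the bulk.

**Design II.** Here $G=b\,\delta_{(-1,c)}+G'$, where $\delta_{(y,x)}$ denotes a point mass. All types in $G'$ have $x\le\epsilon$, and $\int y\,dG'=0$. Let $H$ be the interval of type $(-1,c)$. The level sets of $X_1$ are $\{\star\}\cup H$ and the rest of the bulk. On the second set, $\mathcal A_0$ is ideal and $\mathcal A_1$ is as in Design I.

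On the first set, $\mathcal A_1$ resamples within the current part, $\{\star\}$ or $H$. The kernel $\mathcal A_0$ does the same with probability $\Gamma$, and is ideal otherwise. So Assumption 1 holds.

The parts $\{\star\}$ and $H$ have conditional probabilities $c/g$ and $\epsilon/g$. A draw therefore moves from $\star$ to $H$ with probability $\epsilon$, and from $H$ to $\star$ with probability $c$, as required. Since $s\epsilon/c-b=0$ and $\int y\,dG'=0$, the target vanishes on the whole block.

Any assignment of designs to blocks gives a model with $f_0\in\mathcal F_J$.

**Hiding the types.** Cut $[0,1)$ into $L$ equal subintervals and relabel the model by a uniformly random permutation of them. This preserves Assumption 1, the law of $Z$ and the target. The *reduced data* record the blocks, the outcomes, and which inputs and draws equal $\star$.

Before permutation, there are at most $n(m+1)$ bulk points. Given their types, they are independent and uniform on the corresponding intervals. As $L\to\infty$, with probability tending to one they occupy distinct subintervals, none containing an endpoint of a type interval. On that event, their permuted positions are uniform in distinct, uniformly chosen subintervals, whatever the design and the reduced data.

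Hence the total variation distance between any two permutation-averaged laws is at most that between the laws of the reduced data, plus a term that vanishes as $L\to\infty$.

**Reduction to one observation.** Let $Q_{\rm I}$ and $Q_{\rm II}$ be the laws of one reduced observation within a block, and put $\mathrm{Hel}^2=\sum(\sqrt{Q_{\rm I}}-\sqrt{Q_{\rm II}})^2$. Suppose that
$$(n/J)\,\mathrm{Hel}^2\le1/4.\tag{11}$$
Then two assignments that differ in one block give reduced samples at total variation distance at most $1/2$.

Assign the designs independently and uniformly. The loss is at least $(s/J)\sum_j\{\hat f(j,\star)-f_0(j,\star)\}^2$. The two possible values of $f_0(j,\star)$ differ by $\epsilon/c$. The two-point bound gives each summand Bayes risk at least $\frac14(\epsilon/c)^2(1-\mathrm{TV})$, where TV bounds the distance between neighboring assignments. Letting $L\to\infty$, we obtain
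$$\mathcal R_{n,m}(\mathcal F_J)\ge\frac{s\,\epsilon^2}{8c^2}.\tag{12}$$
It remains to choose the types so that (11) holds. Put $G_*=\frac12(\delta_{(1,\epsilon)}+\delta_{(-1,\epsilon)})$.

**Proof of Theorem 3(b).** Take
$$G_{\rm I}=(1-s)G_*,\qquad G_{\rm II}=b\,\delta_{(-1,c)}+(1-s-b)G_* .$$
The reduced laws agree when $Z=\star$. On the bulk, their likelihood ratio is $1+h(\Lambda-1)$, where $h=b/(1-s)\le2s$. Here $\Lambda$ is the likelihood ratio of $\delta_{-1}\otimes\mathrm{Bern}(c)^m$ to $\mathrm{Unif}\{\pm1\}\otimes\mathrm{Bern}(\epsilon)^m$.

Under the latter law, $\mathbb E\Lambda^{1+\lambda}=2^\lambda e^{\lambda mR_\lambda}$, where
$$R_\lambda=\lambda^{-1}\log\big\{c^{1+\lambda}\epsilon^{-\lambda}+(1-c)^{1+\lambda}(1-\epsilon)^{-\lambda}\big\}\longrightarrow C\quad\text{as }\lambda\downarrow0 .$$
Fix $\lambda\in(0,1]$ with $R_\lambda\le(1+\eta)C$, and put $N=n/J$. Then $mR_\lambda\le(1-\eta^2)\log N$.

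For $x\ge-1$ we have $(\sqrt{1+x}-1)^2\le\min(x^2,|x|)\le|x|^{1+\lambda}$. Therefore
$$\mathrm{Hel}^2\le h^{1+\lambda}\big(1+\mathbb E\Lambda^{1+\lambda}\big)\le3(2s)^{1+\lambda}N^{\lambda(1-\eta^2)} .$$
Choose $\kappa=\lambda\eta^2/(1+\lambda)$ and $s=N^{\kappa-1}/24$. Then $N\,\mathrm{Hel}^2\le3\cdot12^{-1-\lambda}\le1/4$, and (12) gives the result. ∎

**Proof of Theorem 4(b).** Let $x_i=\epsilon\{1+\cos(i\pi/m)\}/2$ for $0\le i\le m$. The polynomial $q$ of S4 has $q(x_i)=(-1)^i$. Define the Lagrange weights
$$w_i=\prod_{j\ne i}\frac{c-x_j}{x_i-x_j}.$$
Every polynomial $P$ of degree at most $m$ satisfies $P(c)=\sum_iw_iP(x_i)$. The sign of $w_i$ is $(-1)^i$. Taking $P=1$ and $P=q$ gives $\sum_iw_i=1$ and $\sum_i|w_i|=\tau_m$.

Let $w_i^\pm$ be the positive and negative parts of $w_i$. Take $s=1/(2\tau_m)$ and
$$G_0=\tfrac12b(\tau_m-1)\,\delta_{(1,\epsilon)}+(1-s-b\tau_m)G_*,$$
$$G_{\rm I}=b\sum_iw_i^+\delta_{(-1,x_i)}+G_0,\qquad G_{\rm II}=b\,\delta_{(-1,c)}+b\sum_iw_i^-\delta_{(-1,x_i)}+G_0 .$$
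Both measures are nonnegative with mass $1-s$. Since $\sum_iw_i^-=(\tau_m-1)/2$, the second satisfies $\int y\,dG'=0$.

For a bulk input of type $(y,x)$, the probability of any pattern of visits to $\star$ is a polynomial of degree $m$ in $x$. The interpolation identity therefore gives $Q_{\rm I}=Q_{\rm II}$. So (11) holds for every $n$, and (12) gives the result. ∎

## References

Akbar, U., Zaidi, Z., Kilbertus, N., Muandet, K. and Dai, B. (2026). Symmetry-informed causal partial identification. arXiv:2610.09230.

Bai, R., Currie, E., Ji, Y., Kim, M., Zhou, Z. and Inouye, D. I. (2025). GRIT: Out-of-distribution robustness from finite and noisy invariant pairs. arXiv:2505.24843, revised version.

Balcan, M.-F. and Blum, A. (2010). A discriminative model for semi-supervised learning. *J. ACM* 57.

Bartlett, P. L., Harvey, N., Liaw, C. and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *J. Mach. Learn. Res.* 20.

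Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9.

Cai, T. T. and Wu, Y. (2014). Optimal detection of sparse mixtures against a given null distribution. *IEEE Trans. Inform. Theory* 60.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32.

Frisch, J. (1967). Points de platitude d'un morphisme d'espaces analytiques complexes. *Invent. Math.* 4.

Gács, P. and Körner, J. (1973). Common information is far less than mutual information. *Probl. Control Inform. Theory* 2.

Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *Z. Angew. Math. Mech.* 21.

Gilligan-Lee, C. M., Zjawin, B. and Sainz, A. B. (2026). Beyond content and style: partially preserved factors in self-supervised learning from augmentations. arXiv:2612.34922.

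HaoChen, J. Z., Wei, C., Gaidon, A. and Ma, T. (2021). Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* 69.

Heinze-Deml, C. and Meinshausen, N. (2021). Conditional variance penalties and domain shift robustness. *Mach. Learn.* 110.

Kaushik, D., Hovy, E. and Lipton, Z. C. (2020). Learning the difference that makes a difference with counterfactually-augmented data. *ICLR*.

Macintyre, A. and Sontag, E. D. (1993). Finiteness results for sigmoidal "neural" networks. *STOC*.

Oveis Gharan, S. and Trevisan, L. (2014). Partitioning into expanders. *SODA*.

Tahmasebi, B., Weber, M. and Jegelka, S. (2026). Data augmentation: a Fourier analysis perspective. arXiv:2606.24418.

von Kügelgen, J., Sharma, Y., Gresele, L., Brendel, W., Schölkopf, B., Besserve, M. and Locatello, F. (2021). Self-supervised learning with data augmentations provably isolates content from style. *NeurIPS*.

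von Neumann, J. (1956). Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*. Princeton University Press.

Wei, C., Shen, K., Chen, Y. and Ma, T. (2021). Theoretical analysis of self-training with deep networks on unlabeled data. *ICLR*.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47.

Yang, S., Dong, Y., Ward, R., Dhillon, I. S., Sanghavi, S. and Lei, Q. (2023). Sample efficiency of data augmentation consistency regularization. *AISTATS*.

Zhou, Y.-H. and Sun, G. (2026). Robust estimation under spurious correlation via statistical counterfactual augmentation. arXiv preprint, October 2026.

Zubkov, A. M. and Serov, A. A. (2013). A complete proof of universal inequalities for the distribution function of the binomial law. *Theory Probab. Appl.* 57.
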